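# Individual Risk in Mean Field Control: A Logarithmic Spectral Criterion for Fully Controlled Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of flexible loads can follow a grid signal accurately even though each member eventually receives poor service. When quality of service (QoS) is the output of a stable linear filter $H$, this risk has been estimated through a variance, which is a quadratic mean of $|H|$.

This paper asks how much of the risk is unavoidable. Each load has finitely many states and can choose its own transitions. Its nominal model is irreducible and aperiodic, and the probabilities of permitted transitions are bounded away from zero. Risk is the deviation of QoS from its mean over loads with the same initial state. Whether it can be held below $b$ is governed by the average of $\log(1+|H|^2/b^2)$ over frequency, through two thresholds that depend on neither $H$ nor $b$.

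*Below the lower threshold, the bound is free*

(i) A causal local policy enforces the bound at all times, for every broadcast signal and on every sample path. The mean-field model is left exactly unchanged.

(ii) For $N$ numbered loads, deterministic local policies enforce the bound, and the aggregate is always within $O(1/N)$ of the mean-field model.

*Above the upper threshold, the bound is impossible*

(iii) If the broadcast can steer mean service continuously, the bound cannot hold for all signals, even in mean square and with central control and foresight.

(iv) In that case, for rational filters of bounded order, the smallest enforceable bound is within constant factors of the *geometric* mean of $|H|$.

The policies are shown to exist. No efficient implementation is claimed.

## I. Introduction

A power grid stays in balance because some of its resources respond to commands from a balancing authority (BA). Flexible loads can take on this role, provided their owners continue to receive the service they expect. In the architecture of [1], the BA broadcasts a scalar signal and each load responds with a randomized decision. The aggregate then follows a deterministic mean-field model, on which the BA bases its control design.

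That model describes only averages. Chen, Bušić and Meyn [2] observed that the QoS histogram is nearly Gaussian, and estimated its variance by spectral methods. They proposed that a load *opt out* when it is about to violate a bound, and found in simulations that the grid is barely affected. Their sequel [3] allows QoS to be defined by any stable filter, and suggests that a more sophisticated form of opt-out might do better.

These papers leave a basic question open. Given a QoS filter, which bounds can be imposed on every load, for all time, without changing what the BA sees?

We answer this question, up to the values of two constants, for finite-state loads that control their own transitions and use each permitted transition with probability bounded below. The relevant quantity is
$$
\mathcal I(H,b)=\int_{\mathbb T}\log\bigl(1+|H|^2/b^2\bigr),
$$
where $\int_{\mathbb T}$ denotes the average over the unit circle. If it is small, a causal local policy keeps each load within $b$ of the mean QoS at no cost to the grid. If it is large, and the broadcast can steer mean service, no scheme of any kind can do so. The thresholds do not depend on the order, memory or phase of the filter. The sufficient condition also applies to any number of metrics at once.

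Strict QoS bounds are studied for a deterministic model in [4]. Necessary conditions on aggregate behavior under cycling constraints are given in [5], and a statistical description of capacity in [6]. Bounded *cumulative* error is classical in apportionment and for rotor walks [7], [8], [9], but it does not control a general filter. Noise shaping does handle higher-order filters [10], [11]. There the output symbols are unconstrained, worst-case guarantees are based on $\ell_1$ norms, and only one sequence is produced. Here each load must follow a transition graph, and the population must reproduce a prescribed mean-field trajectory in real time.

The geometric part of the proof builds on the recent solution of the Komlós conjecture by Guo, Fang and Lu [15]. That solution uses Banaszczyk's transform [13] and a density from Smirnov and Vershynin [14]. Our Lemma A.1 is a multidimensional version of their stability step, proved by extending the sorting argument of Karingula and Lovett [16]. The theorems of [15], [16] concern unconstrained signs chosen offline. The main new step here, Proposition 4.3, converts arbitrarily many hard constraints into a causal sequence of short-horizon linear prices, in a form that a constrained load can obey. The converse is a counting argument of the kind used for coarse quantization [12].

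Section II describes the model, Section III states the main results, and Section IV explains the local control. Pool pumps are discussed in Section V. All proofs are in the Appendix.

## II. Randomized control and quality of service

### A. Load model

A load has a finite state space $\mathsf X$ with $d\ge2$ elements. The BA broadcasts $\zeta_t\in Z$, where $0\in Z\subset\mathbb R$. The load model is a family of transition matrices $\{P_\zeta\}$. The permitted transitions form the set $E=\{(x,y):P_0(x,y)>0\}$, which can encode restrictions such as minimum run times.

**A1.** $P_0$ is irreducible and aperiodic. For some $\varepsilon>0$, every $P_\zeta$ vanishes off $E$ and is at least $\varepsilon$ on $E$.

**A2.** A load in state $x$ may choose as its next state any $y$ with $(x,y)\in E$.

Assumption A2 says that all randomness in $P_\zeta$ comes from the load's own controller. We fix $n_0$ such that all entries of $P_0^{n_0}$ are positive.

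For loads that start in state $x_0$, the mean-field model and its *flow* are
$$
\mu_0=\delta_{x_0},\qquad \mu_{t+1}=\mu_tP_{\zeta_t},\qquad q_t(x,y)=\mu_t(x)P_{\zeta_t}(x,y).
$$
Distributions are row vectors, and $\|\cdot\|_1$ is the sum of absolute values of an array on $\mathsf X$ or $E$.

### B. Local control

A *local policy* selects a permitted transition at time $t$ using the load's own past, the values $\zeta_0,\dots,\zeta_t$, and private randomization. It is called *transparent* if, for every initial state and every fixed input sequence,
$$
\mathsf P\{X_t=x,\ X_{t+1}=y\}=q_t(x,y)\qquad\text{for all }t,x,y .
$$
A transparent policy reproduces the nonlinear mean-field model exactly, from any initial distribution.

All statements are made separately for each input sequence. No regularity of a policy as a function of $\zeta$ is asserted. For a broadcast with countably many values, none is needed to treat random inputs.

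### C. QoS metrics

As in [3], a metric is specified by a function $\ell:\mathsf X\to[-1,1]$ and a real, absolutely summable impulse response $h$, with $H(z)=\sum_{t\ge0}h_tz^t$. The QoS of a load and its mean-field value are
$$
\mathcal L_t=\sum_{u=0}^t h_{t-u}\,\ell(X_u),\qquad \bar{\mathcal L}_t=\sum_{u=0}^t h_{t-u}\,\mu_u\ell .
$$
Individual risk is measured by $|\mathcal L_t-\bar{\mathcal L}_t|$.

Here $\bar{\mathcal L}_t$ is the mean over loads with the same initial state. Under A1, its difference from the mean over the whole population tends to zero, uniformly in the input; this follows from (3) below.

## III. The limits of local control

### A. When risk can be removed

**Theorem 3.1.** Under A1 and A2 there are constants $\kappa_->0$ and $C_1<\infty$, depending only on $P_0$ and $\varepsilon$, with the following property. Consider finitely or countably many metrics $(h^k,\ell^k)$ and bounds $b_k>0$ satisfying
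$$
\int_{\mathbb T}\log\Bigl(1+\sum_k|H_k|^2/b_k^2\Bigr)\le\kappa_- . \tag{1}
$$

(i) There is a transparent local policy such that, for every input sequence and on every sample path,
$$
|\mathcal L^k_t-\bar{\mathcal L}^k_t|\le b_k\qquad\text{for all }k\text{ and }t. \tag{2}
$$

(ii) For each initial state there is a sequence of deterministic local policies, each satisfying (2) for every input sequence. If $N$ loads start in that state and use the first $N$ policies, their empirical flow $q^N_t$ satisfies
$$
\|q^N_t-q_t\|_1\le C_1/N\qquad\text{for all }t\text{ and all inputs.}
$$

In (i), different loads may protect different metrics, and the BA need not know what they are. In (ii), a mixed initial population is handled by numbering the loads within each initial state, which gives error at most $dC_1/N$.

Since (ii) holds for every input sequence, it also holds under feedback. The BA then faces the mean-field model with an output disturbance that is uniformly $O(1/N)$.

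### B. When it cannot

The converse requires that the broadcast can influence service.

**A3.** $Z$ is a compact interval and $P_\zeta$ is continuous in $\zeta$. For every strictly positive pmf $\mu$, the function $\zeta\mapsto\mu P_\zeta\ell$ is not constant.

**Theorem 3.2.** Under A1 and A3 there is $\kappa_+<\infty$, depending only on the load model and $\ell$, with the following property. Fix $x_0$, a stable filter $H$, and $b>0$. Suppose that for every $T$ and every input sequence, some state sequence starting from $x_0$ achieves
$$
\frac1{T+1}\sum_{t=0}^T(\mathcal L_t-\bar{\mathcal L}_t)^2\le b^2 .
$$
Then $\mathcal I(H,b)\le\kappa_+$.

The hypothesis holds for any scheme that keeps the mean-square deviation at most $b^2$ for all inputs. The scheme may be centralized and may know the future, and it need not track anything.

Hence one integral governs strict and mean-square bounds, local and central control, and causal and clairvoyant decisions. Only the threshold can differ.

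### C. The smallest strict bound

For a single metric, let $b^\star(H)$ be the infimum of the bounds $b$ for which some transparent local policy achieves (2). Denote the geometric mean of $|H|$ by $\operatorname{gm}(H)=\exp\int_{\mathbb T}\log|H|$.

**Corollary 3.3.** Suppose A1–A3 hold and $H\ne0$.

(i) For every stable filter,
$$
e^{-\kappa_+/2}\operatorname{gm}(H)\le b^\star(H)\le\kappa_-^{-1/2}\,|h|_2 .
$$

(ii) If $H$ is a ratio of polynomials of degree at most $n$, then $b^\star(H)\le B_n\operatorname{gm}(H)$.

(iii) If $|H(z)|\le(2/|1-z|)^n$ on the unit circle, then $b^\star(H)\le B_n$.

The constant $B_n$ depends only on $n$, $P_0$ and $\varepsilon$.

Suppose the nominal spectral density of $\ell(X_t)$ is strictly positive. Then $|h|_2$ is comparable to the nominal standard deviation of QoS. Part (i) therefore says that the histogram of $\mathcal L_t-\bar{\mathcal L}_t$ can be cut off at a fixed number of standard deviations, whatever the filter. Parts (ii) and (iii) show that the cutoff can be far smaller.

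## IV. Design of the local control

A load that waits until it is about to violate a bound may find that no transition can prevent it. The design below acts earlier, and consists of three layers.

### A. The LTI model and the cost of correction

Put $\alpha=\varepsilon^{n_0+1}/2$. Let $\mathcal P$ be the set of transition matrices that vanish off $E$ and are at least $\alpha$ on $E$. It contains every $P_\zeta$.

A product of $n_0$ members of $\mathcal P$ has all entries at least $\alpha^{n_0}$. Consequently, for $Q_i\in\mathcal P$ and any row vector $\nu$ with zero sum,
$$
\|\nu Q_1\cdots Q_n\|_1\le\varrho_n\|\nu\|_1,\qquad \varrho_n=(1-\alpha^{n_0})^{\lfloor n/n_0\rfloor}. \tag{3}
$$
Write $\Theta=\sum_{n\ge0}\varrho_n$.

For $(x,y)\in E$ define $D(x,y)=\delta_y-P_0(x,\cdot)$. These vectors span a space of dimension $d'$, with $1\le d'\le d$. Identify this space with $\mathbb R^{d'}$, using coordinates in which $|D(x,y)|_\infty\le1/4$. The notation $|\cdot|_p$ always refers to coordinates. By (3) there is $C_0\ge1$ such that
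$$
\sum_{n\ge0}\|vP_0^n\|_1\le C_0|v|_2,\qquad v\in\mathbb R^{d'}. \tag{4}
$$

For an array $p$ on $E$, write $D(p)=\sum p(x,y)D(x,y)$. The *disturbance* of a path relative to the flow $q$ is
$$
c_t=D(X_t,X_{t+1})-D(q_t),\qquad |c_t|_\infty\le\tfrac12 .
$$
The linear model of [2] then becomes an exact identity:
$$
\delta_{X_t}-\mu_t=\sum_{u<t}c_uP_0^{\,t-1-u}. \tag{5}
$$

Each QoS deviation is thus a linear functional of finitely many of the $c_t$. We call such a functional a *test*. A finite list of tests is written $\sum_{t<T}A_tc_t$, where $A_t$ has one row for each test.

The list has *correction cost at most $\sigma$* if there are square matrices $G_{u,t}$, for $t<u<T$, such that for every $t<T$ and every vector $v$,
$$
\Bigl|A_tv+\sum_{u>t}A_uG_{u,t}v\Bigr|_2^2+\sum_{u>t}|G_{u,t}v|_2^2\le\sigma^2|v|_2^2. \tag{6}
$$
This is a linear-quadratic condition. It says that a disturbance at time $t$ can be offset cheaply by later corrections, if those corrections may take arbitrary real values.

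**Theorem 4.1.** Under A1 and A2 there are $\sigma>0$ and $C_1<\infty$, depending only on $P_0$ and $\varepsilon$, with the following property. Suppose that every finite sublist of a countable family of tests has correction cost at most $\sigma$. Then both conclusions of Theorem 3.1 hold, with (2) replaced by the requirement that every test has absolute value at most one.

Theorem 3.1 follows by evaluating the correction cost with Szegő's theorem. Time invariance is not needed, so weights such as time-of-use tariffs are also covered.

**Corollary 4.2.** Assume A1 and A2. Let $a^1,a^2,\dots$ be finitely supported real sequences, fixed in advance, with $\sum_k(a^k_t)^2\le1$ for each $t$. Let $|\ell^k|\le1$. Then both conclusions of Theorem 3.1 hold, with (2) replaced by
$$
\Bigl|\sum_ta^k_t\bigl(\ell^k(X_t)-\mu_t\ell^k\bigr)\Bigr|\le C_0/\sigma\qquad\text{for all }k.
$$

### B. From hard constraints to prices

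The first layer does not involve the load model. Fix integers $m,s\ge1$ and a gain $g\in(0,1]$, and set
$$
L=s\lceil18/g\rceil .
$$

A *price rule* interacts with a sequence $c_t\in[-\frac12,\frac12]^m$ in rounds. The rounds start at times $0=\tau_0<\tau_1<\cdots$, with $s\le\tau_{j+1}-\tau_j\le2L$.

At time $\tau_j$ the rule has seen $c_t$ for $t<\tau_j$. It announces $\tau_{j+1}$, together with prices $\theta_t\in\mathbb R^m$ for the times in $I_j=[\tau_j+s,\tau_{j+1})$. The sequence *complies* if, in every round,
$$
\sum_{t\in I_j}\langle\theta_t,c_t\rangle\le-g\sum_{t\in I_j}|\theta_t|_1 . \tag{7}
$$
The first $s$ steps of each round carry no price. They allow a load to reach a favorable state.

**Proposition 4.3.** There is $\sigma_2=\sigma_2(m,s,g)>0$ with the following property. For every list $A_0,\dots,A_{T-1}$ of correction cost at most $\sigma_2$, there is a price rule with finitely many rounds, covering $[0,T)$, for which compliance implies
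$$
\Bigl|\sum_{t<T}A_tc_t\Bigr|_\infty\le1 .
$$

The constant is independent of the horizon and of the number of tests. It is also important that $L$ does not depend on $m$.

### C. Opt-out within a group

The second layer applies the price rule to a group of $M$ loads. In each round, the small fraction that face the largest prices opt out and follow their cheapest paths. The remaining loads follow the broadcast.

**Proposition 4.4.** Under A1 and A2 there are $M$ and $\sigma_3>0$, depending only on $P_0$ and $\varepsilon$, with the following property. Fix $x_0$ and a list of correction cost at most $\sigma_3$. There is a deterministic causal rule that receives matrices $Q_t\in\mathcal P$ and produces $M$ permitted paths from $x_0$, such that
$$
\Bigl|\sum_{t<T}A_tc^i_t\Bigr|_\infty\le1\quad(1\le i\le M),\qquad \|\hat p_t-p_t\|_1\le\alpha\quad(t<T).
$$
Here $p$ is the flow generated from $x_0$ by $\{Q_t\}$, $\hat p$ is the empirical flow of the group, and $c^i$ is the disturbance of path $i$ relative to $p$.

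### D. Cancelling the effect of opt-out

The third layer subtracts each group's error from the target of the next group. The errors then telescope across the population.

No communication is needed, because every load can simulate the groups from the broadcast alone. Picking one simulated load at random and letting the population grow gives a transparent policy.

## V. Application to intelligent pools

In the pool model of [2], [3], the state records whether the pump is on or off, and for how long, up to a finite cap. Assumption A1 holds if the nominal chain is irreducible and aperiodic, and $P_\zeta$ is obtained from it by a bounded exponential tilt.

Take $\ell=\pm1$ according to whether the pump is running. Then A3 holds when $\zeta$ ranges over a nondegenerate compact interval and acts continuously, and raising it strictly increases the probability of running wherever both modes are allowed. Mode changes are counted by a second function $\ell$, the indicator that the current mode has just begun.

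The discounted and moving-window metrics of [2] both satisfy Corollary 3.3(iii) with $n=1$. A more demanding example is a cascade of $n$ slow stages, $H(z)=(1-\beta z)^{-n}$. As $\beta\uparrow1$, the norm $|h|_2$ grows like $(1-\beta)^{-(n-1/2)}$. However, $\operatorname{gm}(H)=1$, so $b^\star(H)$ stays between two positive constants. The same is true when the poles are placed anywhere outside the closed unit disc, including sharp resonances.

Suppose now that the consumer requires $\mathcal L_t\in[b_-,b_+]$. Under a transparent policy it is necessary that $\bar{\mathcal L}_t\in[b_-,b_+]$. By Theorem 3.1 it is sufficient that $\bar{\mathcal L}_t\in[b_-+b,\,b_+-b]$ for all $t$, where $\mathcal I(H,b)\le\kappa_-$.

The lower bound in A1 cannot be dropped. Take $\mathsf X=\{0,1\}$, $\ell(x)=x$ and $P_\zeta(x,1)=\frac12+\zeta$. Broadcast $\zeta_0=0$, and then $\zeta_t=\frac12$ forever. Every transparent policy has $|\mathcal L_t-\bar{\mathcal L}_t|=|h_{t-1}|/2$ for $t\ge1$. For the two-stage cascade, the maximum of this quantity diverges as $\beta\uparrow1$.

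## VI. Conclusions

For fully controlled loads satisfying A1–A3, the unavoidable part of individual risk is governed by a logarithmic integral of the QoS filter. The variance of a given randomized policy can overstate it by an arbitrarily large factor.

The results have several limitations. The two thresholds do not coincide, and the value of $\kappa_-$ given by the proof is too small for numerical design. The construction uses high-dimensional convex sets and a compactness argument, so it does not provide a practical controller. For many metrics at once, condition (1) is only shown to be sufficient. Loads driven by uncontrolled disturbances are not covered.

## Appendix

### A. Proof of Proposition 4.3

Two geometric lemmas are required. Let $\mathbb B$ denote the closed Euclidean unit ball in $\mathbb R^l$.

**Lemma A.1.** Given $l\ge1$ and $r,\delta>0$, there is $\sigma_1>0$ with the following property. Let $W_0,\dots,W_{J-1}:\mathbb R^l\to\mathbb R^n$ be linear maps of Euclidean operator norm at most $\sigma_1$, with $n$ and $J$ arbitrary. Then there are compact convex sets $K_0,\dots,K_J$, with $K_J=[-1,1]^n$, such that:

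(a) for each $j<J$ and $z\in K_j$, there is $a$ with $|a|_2\le r+\delta$ and $z+W_j(a+r\mathbb B)\subset K_{j+1}$;

(b) $W_0(r\mathbb B)\subset K_0$.

*Proof.* Choose a list $p_1,\dots,p_{2m_0}\in\mathbb R^l$, with $p_{m_0+i}=-p_i$, such that for every unit vector $\theta$,
$$
r+\frac\delta3\le\frac1{2m_0}\sum_i\max\{\langle\theta,p_i\rangle,0\}\le r+\frac{2\delta}3 . \tag{8}
$$
A large symmetrized sample from a sphere of suitable radius has this property, by the law of large numbers and Lipschitz continuity in $\theta$. Put $R=\max_i|p_i|_2$ and $\sigma_1=\delta/(3\pi R^2)$.

Call a finite family $f=(f_y)$ of functions on $\mathbb R^n$ *admissible* if the following hold. Each $f_y$ is nonnegative, continuous, even and compactly supported. The masses $w_y=\int f_y$ are positive and sum to one. Finally,
$$
\sum_y\int|f_y(z+v)-f_y(z)|\,dz\le\pi|v|_2\qquad\text{for all }v. \tag{9}
$$
Associate with $f$ the Minkowski sum
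$$
K(f)=\sum_yw_y\operatorname{conv}(\operatorname{supp}f_y).
$$
This set is nonempty, compact, convex and symmetric.

The single function $f(z)=\prod_i\cos^2(\pi z_i/2)$ on $[-1,1]^n$, extended by zero, is admissible. Indeed, $\partial_vf=-\pi f\sum_iv_i\tan(\pi z_i/2)$. Under the density $f$ the tangents are independent, with mean zero and variance one. Hence $\int|\partial_vf|\le\pi|v|_2$, which gives (9). For this function, $K(f)=[-1,1]^n$.

Now take an admissible $f$ and a map $W$ of norm at most $\sigma_1$. Define $f'_{y,i}(z)$ to be $1/(2m_0)$ times the $i$th largest of the numbers
$$
f_y(z+Wp_1),\ \dots,\ f_y(z+Wp_{2m_0}).
$$
Discard any of these functions that vanish identically. Their masses satisfy $\sum_iw_{y,i}=w_y$. Sorting does not increase the $\ell_1$ distance between two lists, so (9) is preserved. Evenness is preserved because the list $(p_i)$ is symmetric. Thus $f'$ is admissible.

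Put $\omega_i=\sum_yw_{y,i}$. Comparing $f'_{y,i}$ with $f_y/(2m_0)$ and using (9) gives
$$
\sum_i\Bigl|\omega_i-\frac1{2m_0}\Bigr|\le\frac1{2m_0}\sum_i\pi|Wp_i|_2\le\frac\delta{3R}. \tag{10}
$$

Let $z\in K(f')$. Write it as a finite convex combination $z=\sum_\beta\lambda_\beta z_\beta$, where $z_\beta\in\operatorname{supp}f'_{y_\beta,i_\beta}$ and the total weight on each label $(y,i)$ is $w_{y,i}$. Let $S_\beta$ be the sublist of those $p_i$ for which $z_\beta+Wp_i\in\operatorname{supp}f_{y_\beta}$. It has at least $i_\beta$ entries. Define
$$
F_-=\sum_{i_\beta\le m_0}\lambda_\beta\operatorname{conv}S_\beta,\qquad F_+=\sum_{i_\beta>m_0}\lambda_\beta\operatorname{conv}S_\beta .
$$
The total weight on each $y$ is $w_y$, and so $z+W(F_-+F_+)\subset K(f)$.

For a unit vector $\theta$, let $\xi_1\le\dots\le\xi_{2m_0}$ be the sorted values of $\langle\theta,p_i\rangle$. The maximum of $\langle\theta,\cdot\rangle$ on $S_\beta$ is at least $\xi_{i_\beta}$. By symmetry, the upper half of the $\xi_i$ are nonnegative, and the lower half are their negatives. From (8) and (10),
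$$
\max_{F_+}\langle\theta,\cdot\rangle\ge\sum_{i>m_0}\omega_i\xi_i\ge r,\qquad
\max_{F_-}\langle\theta,\cdot\rangle\ge\sum_{i\le m_0}\omega_i\xi_i\ge-(r+\delta).
$$
By convex separation, $F_+$ contains $r\mathbb B$, and $F_-$ contains a point $a$ with $|a|_2\le r+\delta$. Therefore $z+W(a+r\mathbb B)\subset K(f)$.

Starting from the cube, apply this transformation with $W_{J-1},\dots,W_0$ in turn. The resulting sets satisfy (a).

Apply it once more with $W_0$. The new set contains the origin, so $W_0(a+r\mathbb B)\subset K_0$ for some $a$. Symmetry and convexity of $K_0$ give (b). ∎

**Lemma A.2.** In Lemma A.1, suppose that $r=\Lambda+\Lambda^2/(2\delta)$ with $\Lambda>0$. Let $\mathcal D\subset\Lambda\mathbb B$ be nonempty and compact, with $z+W_j\mathcal D\subset K_j$. Then there is a unit vector $\theta$ such that $z+W_jp\in K_{j+1}$ whenever
$$
p\in\Lambda\mathbb B\quad\text{and}\quad\langle\theta,p\rangle\le\max_{\mathcal D}\langle\theta,\cdot\rangle-2\delta .
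$$

*Proof.* The set $C=\{a:z+W_j(a+r\mathbb B)\subset K_{j+1}\}$ is closed and convex. By (a), it is nonempty and every point of $\mathcal D$ is within distance $r+\delta$ of it. It suffices to show that $\operatorname{dist}(p,C)\le r$.

Let $\rho=\operatorname{dist}(0,C)$. If $\rho\le r-\Lambda$, any $\theta$ will do.

Otherwise, write the point of $C$ nearest the origin as $-\rho\theta$. Then $\langle\theta,a\rangle\le-\rho$ for all $a\in C$. Hence, for every $p$,
$$
\rho+\langle\theta,p\rangle\le\operatorname{dist}(p,C)\le|p+\rho\theta|_2\le\rho+\langle\theta,p\rangle+\frac{|p|_2^2}{2\rho}.
$$
The left inequality gives $\rho+\max_{\mathcal D}\langle\theta,\cdot\rangle\le r+\delta$. For $p\in\Lambda\mathbb B$, the last term on the right is at most $\delta$. The claim follows. ∎

We now prove the proposition. Set
$$
\eta=g/3,\qquad \delta=\eta/4,\qquad l=2Lm,\qquad\Lambda=2\sqrt l .
$$
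Take $r$ as in Lemma A.2 and $\sigma_1$ from Lemma A.1.

**Step 1: no corrections.** Let $V_t$ be matrices of norm at most $\sigma_1/\sqrt{2L}$, with $V_t=0$ for $t\ge T$. We construct a price rule for sequences $e_t\in[-1,1]^m$, such that compliance with gain $2\eta$ implies $|\sum_tV_te_t|_\infty\le1$.

Let $J=\lceil T/L\rceil$. Window $j$ is the interval $[jL,(j+2)L)$. Define $W_jp=\sum_tV_tp_t$, with the sum taken over this window. Its norm is at most $\sigma_1$, so Lemma A.1 provides sets $K_j$.

The time $\tau_j$ will be a multiple of $s$ in $[jL,(j+1)L)$. At that time we hold offsets $o_t$, with $|o_t|_\infty\le\eta$, for $\tau_j+s\le t<(j+1)L$. Let $\mathcal D_j$ be the set of sequences $p$ satisfying
$$
\begin{array}{ll}
p_t=e_t, & t<jL,\\
|p_t-e_t|_\infty\le\eta, & jL\le t<\tau_j,\\
|p_t|_\infty\le2, & \tau_j\le t<\tau_j+s,\\
p_t=o_t, & \tau_j+s\le t<(j+1)L,\\
p_t=0, & t\ge(j+1)L .
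\end{array}
$$
This set is known at time $\tau_j$. We maintain the invariant
$$
\sum_tV_tp_t\in K_j\qquad\text{for all }p\in\mathcal D_j. \tag{11}
$$
For $j=0$, take the offsets to be zero. Then (11) follows from Lemma A.1(b).

At time $\tau_j$, apply Lemma A.2 with $z=\sum_{t<jL}V_te_t$, and with $\mathcal D$ the restriction of $\mathcal D_j$ to window $j$. This gives a unit vector $\theta=(\theta_t)$ on the window.

Divide $[(j+1)L,(j+2)L)$ into $L/s$ slots of length $s$. Let $\tau_{j+1}$ be the start of a slot on which $\sum|\theta_t|_1$ is smallest. That sum is at most $(s/L)|\theta|_1$. Announce $\tau_{j+1}$ and the prices $\theta_t$, $t\in I_j$. For $\tau_{j+1}+s\le t<(j+2)L$, set $o_t=-\eta\operatorname{sign}(\theta_t)$ coordinatewise.

Outside window $j$, all members of $\mathcal D_j$ and $\mathcal D_{j+1}$ coincide. Inside it, both sets are boxes contained in $\Lambda\mathbb B$. On passing from $\mathcal D_j$ to $\mathcal D_{j+1}$, the maximum of $\langle\theta_t,p_t\rangle$ changes by at most the following amounts.

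| Range of $t$ | Change |
|---|---|
| $[jL,\tau_j)$ | $-\eta\lvert\theta_t\rvert_1$ |
| $[\tau_j,\tau_j+s)$ | $-\lvert\theta_t\rvert_1$ |
| $I_j$ | $\langle\theta_t,e_t\rangle+\eta\lvert\theta_t\rvert_1$ |
| $[\tau_{j+1},\tau_{j+1}+s)$ | $2\lvert\theta_t\rvert_1$ |
| $[\tau_{j+1}+s,(j+2)L)$ | $-\eta\lvert\theta_t\rvert_1$ |

In the third row, the term $\eta|\theta_t|_1$ comes from the old offset if $t<(j+1)L$, and from the new margin otherwise.

Under compliance, the total change is at most
$$
-\eta|\theta|_1+\frac{3s}L|\theta|_1\le-\frac\eta2|\theta|_1\le-2\delta .
$$
Here we used $L\ge6s/\eta$ and $|\theta|_1\ge|\theta|_2=1$. Lemma A.2 now gives (11) for $j+1$. For $j=J$, (11) states that $\sum_tV_te_t\in[-1,1]^n$.

**Step 2: corrections.** Put $\sigma_2=\eta\sigma_1/\sqrt{2L}$. Take matrices $G_{u,t}$ satisfying (6) with $\sigma=\sigma_2$, and set them to zero unless $t<u<T$. For $t<T$, define
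$$
V_tv=\Bigl(A_tv+\sum_uA_uG_{u,t}v,\ \ \bigl(\eta^{-1}G_{u,t}v\bigr)_{u<T}\Bigr).
$$
By (6), the norm of $V_t$ is at most $\sigma_2/\eta$, so Step 1 applies.

Run the rule of Step 1 on the causally computed sequence
$$
e_u=c_u-\operatorname{sat}\Bigl(\sum_{t<u}G_{u,t}e_t\Bigr),
$$
where $\operatorname{sat}$ clips each coordinate to $[-\eta,\eta]$. Then $|e_u|_\infty\le1$. If $c$ complies with gain $g=3\eta$, then $e$ complies with gain $2\eta$. Hence $|\sum_tV_te_t|_\infty\le1$.

The second block of this inequality shows that clipping never changed anything. Thus $c_u=e_u+\sum_tG_{u,t}e_t$ for all $u<T$. The first block of $\sum_tV_te_t$ is therefore $\sum_uA_uc_u$, and the proposition follows. ∎

### B. Proof of Proposition 4.4

We first show that a load which opts out gains a definite amount.

**Lemma B.1.** There is $\gamma\in(0,1]$, depending only on $P_0$ and $\varepsilon$, with the following property. Let $I\subset[n_0,\infty)$ be a finite interval, and let $\theta_t\in\mathbb R^{d'}$ for $t\in I$. Let $(x_t)$ minimize $\sum_{t\in I}\langle\theta_t,D(x_t,x_{t+1})\rangle$ over permitted paths with free starting state. Then, for every flow $p$ generated by matrices in $\mathcal P$,
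$$
\sum_{t\in I}\langle\theta_t,D(x_t,x_{t+1})-D(p_t)\rangle\le-\gamma\sum_{t\in I}|\theta_t|_1 .
$$

*Proof.* Write $\operatorname{cost}(p)=\sum_{t\in I}\langle\theta_t,D(p_t)\rangle$, and let $m_*$ be the minimum cost of a path. For each $x$ we have $\sum_yP_0(x,y)D(x,y)=0$. The nominal chain therefore has cost zero, and $m_*\le0$.

The same identity, together with the fact that the $D(x,y)$ span $\mathbb R^{d'}$, shows that $\max_E\langle\theta,D(x,y)\rangle>0$ for $\theta\ne0$. By compactness, this maximum is at least $\gamma_1|\theta|_1$ for some $\gamma_1>0$.

For each $t\in I$, take a maximizing edge $(x,y)$ for $\theta_t$, and replace row $x$ of $P_0$ by $\frac12(P_0(x,\cdot)+\delta_y)$. Run a chain with these matrices, preceded by $n_0$ nominal steps. On $I$, each state has probability at least $(\alpha/2)^{n_0}$. The resulting flow $p^+$ satisfies
$$
\operatorname{cost}(p^+)\ge\gamma_0\sum_{t\in I}|\theta_t|_1,\qquad\gamma_0=\tfrac12\gamma_1(\alpha/2)^{n_0}.
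$$

On $I$ we have $p_t\ge\lambda:=\alpha^{n_0+1}$ on every edge. The array $(p-\lambda p^+)/(1-\lambda)$ is nonnegative, has unit mass at each time, and conserves mass at each state. It is thus the flow of a random permitted path, and its cost is at least $m_*$. Consequently,
$$
\operatorname{cost}(p)\ge\lambda\operatorname{cost}(p^+)+(1-\lambda)m_*\ge m_*+\lambda\gamma_0\sum_{t\in I}|\theta_t|_1 .
$$
Take $\gamma=\min\{1,\lambda\gamma_0\}$. ∎

**Constants.** These are chosen in the following order.

1. Take $\phi$, the reciprocal of an integer, with $4\phi(\Theta+1)\le\alpha$.
2. Take $s\ge n_0$ with $\varrho_s\le\gamma\phi/2$.
3. Put $g=\gamma\phi/2$. This determines $L$.
4. Put $J_0=(1+2Ld)d^2$.
5. Take $M$ such that $\phi M$ is an integer and $\phi M\ge8dL^2J_0/\gamma$.

Let $\sigma_3=\sigma_2(Md',s,g)$.

Stack the disturbances of the $M$ loads, and use block-diagonal copies of $A_t$ and $G_{u,t}$. This does not change the bound (6). By Proposition 4.3, it suffices to comply with the prices while keeping $\|\hat p_t-p_t\|_1\le\alpha$. If the final round extends beyond $T$, use $Q_t=P_0$ for the extra steps.

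**The rule.** Consider a round that starts at time $\tau$, with priced interval $I$ and prices $\theta^i_t$ for load $i$. Put
$$
w^i=\sum_{t\in I}|\theta^i_t|_1,\qquad w=\sum_iw^i .
$$
Let $O$ consist of the $\phi M$ loads with the largest $w^i$, and let $w_O$ be their total. Then
$$
w\le w_O/\phi,\qquad w_*:=\max_{i\notin O}w^i\le w_O/(\phi M). \tag{12}
$$

Each load in $O$ uses the first $s$ steps to reach the start of its minimizing path, which is possible because $P_0^s>0$. It then follows that path. By Lemma B.1, these loads contribute at most $-\gamma w_O$ to the left side of (7).

The other loads are moved by rounding an extreme point, as in [17]. Form a list of weight vectors $a=(a^i)_{i\notin O}$. It consists of the all-ones vector and, for each $u\in I$ and each coordinate $k\le d'$, the vector $a^i=\theta^i_{u,k}$.

At each time $t$ of the round, consider choices of pmfs $\xi^i$ on the permitted successors of $X^i_t$. Require that, for every listed $a$ and every $(x,y)$,
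$$
\sum_{i\notin O}a^i\,\mathbb I\{X^i_t=x\}\bigl(\xi^i(y)-Q_t(x,y)\bigr)=0 .
$$
These are at most $J_0$ equations, and they are solved by $\xi^i=Q_t(X^i_t,\cdot)$.

At an extreme point of the solution set, at most $J_0$ of the $\xi^i$ are not point masses. Otherwise, a nonzero perturbation within their supports would preserve all the equations, contradicting extremality. Choose an extreme point, and move each load to a state in the support of its $\xi^i$.

Define the weighted counts
$$
n^a_t(x)=\sum_{i\notin O}a^i\,\mathbb I\{X^i_t=x\},\qquad N^a_t(x,y)=\sum_{i\notin O}a^i\,\mathbb I\{X^i_t=x,X^i_{t+1}=y\}.
$$
By construction,
$$
N^a_t(x,y)=n^a_t(x)Q_t(x,y)+R^a_t(x,y),\qquad\|R^a_t\|_1\le2J_0\max_i|a^i|. \tag{13}
$$

**Compliance.** Let $\nu_t$ be the state marginal of $p_t$. Fix $u\in I$ and a coordinate $k$, and take the corresponding weights $a$.

The vector $n^a_\tau-(\sum_ia^i)\nu_\tau$ has zero sum and norm at most $2\sum_i|a^i|$. We have $u-\tau\ge s$ and $u-\tau+1\le2L$. Iterating (13) and using (3) gives
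$$
\Bigl\|N^a_u-\Bigl(\sum_ia^i\Bigr)p_u\Bigr\|_1\le2\varrho_s\sum_i|a^i|+4LJ_0w_* .
$$

Pair this array with the $k$th coordinate of $D$, which is bounded by $1/4$. Then sum over the at most $2Ld$ pairs $(u,k)$. The loads outside $O$ contribute to the left side of (7) at most
$$
\tfrac12\varrho_sw+2dL^2J_0w_*\le\tfrac12\gamma w_O ,
$$
by (12) and the choice of constants.

The total over all loads is at most $-\gamma w_O/2\le-gw$. This is (7).

**The aggregate.** Let $\hat\nu_t$ be the empirical distribution of the group. Use (13) with unit weights, and allow an error of $2$ for each load in $O$. Since $J_0\le\phi M$,
$$
\hat p_t(x,y)=\hat\nu_t(x)Q_t(x,y)+R_t(x,y),\qquad\|R_t\|_1\le4\phi .
$$
The entries of $R_t$ sum to zero, and $\hat\nu_0=\nu_0$. By (3), $\|\hat\nu_t-\nu_t\|_1\le4\phi\Theta$ for all $t$. Hence
$$
\|\hat p_t-p_t\|_1\le4\phi(\Theta+1)\le\alpha .\qquad∎
$$

### C. Proof of Theorem 4.1

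Put $\sigma=\sigma_3/2$ and $C_1=3M$. Fix $x_0$.

**Finite horizon.** Take a finite list of tests with correction cost at most $\sigma$. The horizon $T$ can be enlarged freely by appending zero matrices. The doubled list has cost at most $\sigma_3$, so Proposition 4.4 supplies a group rule under which each original test is at most $1/2$ in absolute value.

Let $E_t$ be the set of edges whose initial state can be reached from $x_0$ in exactly $t$ steps. By A1, $q_t$ vanishes off $E_t$ and is at least $\varepsilon^{n_0+1}=2\alpha$ on $E_t$.

Define target flows for successive groups by
$$
p^{(1)}=q,\qquad p^{(j+1)}=q+p^{(j)}-\hat p^{(j)}, \tag{14}
$$
where $\hat p^{(j)}$ is the empirical flow produced by the group rule for the target $p^{(j)}$.

We check by induction that each target is a legitimate input. The array $p^{(j+1)}$ starts at $x_0$, has unit mass, conserves mass, and vanishes off $E_t$. It is at least $\alpha$ on $E_t$, because $\|\hat p^{(j)}_t-p^{(j)}_t\|_1\le\alpha$. Normalizing its nonzero rows, and using rows of $P_0$ elsewhere, gives matrices in $\mathcal P$ that generate it. The matrices at time $t$ depend only on $\zeta_0,\dots,\zeta_t$.

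Let $c^{i,j}$ be the disturbance of load $i$ in group $j$, relative to $p^{(j)}$. By (14), the disturbance of load $i$ in group $j+1$ relative to $q$ is
$$
c^{i,j+1}_t-\frac1M\sum_{i'}c^{i',j}_t .
$$
Every test of this sequence is at most one in absolute value. The same holds for the first group, whose target is $q$.

Also, (14) telescopes:
$$
\sum_{j\le n}\bigl(\hat p^{(j)}_t-q_t\bigr)=q_t-p^{(n+1)}_t .
$$
The right side has norm at most $\alpha$. Number the loads group by group. An incomplete final group adds at most $2M$ to the unnormalized error. For every $N$ and every $t<T$, we obtain
$$
\|q^N_t-q_t\|_1\le(\alpha M+2M)/N\le C_1/N .
$$

**Infinite horizon, part (ii).** A sequence of deterministic policies assigns a next state to each load index and each finite input word. The space of such assignments is a product of finite sets, and hence is compact.

Each requirement depends on finitely many coordinates, and so defines a closed set. The requirements are that transitions are permitted, that tests are at most one, and that flow errors are at most $C_1/N$. The construction above meets any finite collection of them. Therefore some assignment meets them all.

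**Infinite horizon, part (i).** A randomized policy is described by a pmf on paths $(X_0,\dots,X_t)$ for each input word $(\zeta_0,\dots,\zeta_{t-1})$, with these pmfs consistent under restriction. It is implemented by sampling from successive conditional distributions. The consistent families form a compact subset of a product of simplices.

Consider those families that are supported on permitted paths passing all tests, and whose transition marginals are within $C_1/N$ of $q$. They form a closed set. It is nonempty, since one may choose uniformly among the first $N$ policies from part (ii).

These sets decrease with $N$, so they have a common point. Carrying this out for each $x_0$ gives the required transparent policy. ∎

### D. Proofs of Theorem 3.1 and Corollary 4.2

We use Szegő's theorem [18] in the following form. If $\Psi\ge1$ is integrable on the unit circle and $\Psi(\bar z)=\Psi(z)$, then
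$$
\inf_G\int_{\mathbb T}|1+G|^2\Psi=\exp\int_{\mathbb T}\log\Psi ,
$$
where the infimum is over real polynomials with $G(0)=0$.

Choose $\kappa_->0$ such that $C_0^2(e^{2\kappa_-}-1)\le\sigma^2$. The tests are $(\mathcal L^k_t-\bar{\mathcal L}^k_t)/b_k$. Consider a finite sublist, involving times up to $T$ and a finite set $F$ of metrics.

Apply Szegő's theorem to $\Psi=1+\sum_{k\in F}|H_k|^2/b_k^2$. By (1), there is a polynomial $G(z)=\sum_{n\ge1}G_nz^n$ such that
$$
\sum_nG_n^2+\sum_{k\in F}b_k^{-2}\int_{\mathbb T}|H_k|^2|1+G|^2\le e^{2\kappa_-}-1 .
$$
In (6), let $G_{u,t}$ be $G_{u-t}$ times the identity.

By (5), a disturbance $v$ at time $t$, followed by these corrections, produces in the tests of metric $k$ the response with generating function
$$
b_k^{-1}z^{t+1}H_k(z)\,(1+G(z))\,\Phi_k(z),\qquad\Phi_k(z)=\sum_{n\ge0}z^n\,vP_0^n\ell^k .
$$
Corrections at times $T$ and later do not affect the listed tests, so they may be omitted.

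By (4), $|\Phi_k|\le C_0|v|_2$ on the unit circle. Parseval's identity now bounds the left side of (6) by
$$
C_0^2(e^{2\kappa_-}-1)|v|_2^2\le\sigma^2|v|_2^2 .
$$
Theorem 3.1 follows from Theorem 4.1.

For Corollary 4.2, take $G_{u,t}=0$. By (5), the $k$th entry of $A_tv$ is $\sum_{n\ge0}a^k_{t+1+n}\,vP_0^n\ell^k$. Minkowski's inequality and (4) give $|A_tv|_2\le C_0|v|_2$. Multiply the tests by $\sigma/C_0$ and apply Theorem 4.1. ∎

### E. Proof of Theorem 3.2

For $t\ge n_0$, all entries of $\mu_t$ are at least $\varepsilon^{n_0}$. By A3 and compactness, there is $a>0$ such that, for every such pmf $\mu$, the set $\{\mu P_\zeta\ell:\zeta\in Z\}$ is an interval of length at least $a$.

Fix $\zeta_t=0$ for $t<n_0$. Let $T=n_0+n$, with $n>n_0$. Let $\mathcal M_n\subset[-1,1]^n$ be the compact set of attainable vectors
$$
(\mu_{n_0+1}\ell,\dots,\mu_T\ell).
$$
Above each point of $\mathcal M_j$, the set $\mathcal M_{j+1}$ contains an interval of length $a$. By Fubini's theorem, $\operatorname{vol}(\mathcal M_n)\ge a^n$.

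By hypothesis, each point of $\mathcal M_n$ is served, within the stated mean-square bound, by one of at most $d^T$ state sequences. Suppose two points are served by the same sequence, and let $v$ be their difference.

Let $\mathbf H_n$ be the $n\times n$ lower triangular Toeplitz matrix of $h$. The two inputs agree before time $n_0$, so the two QoS deviation sequences differ by $\pm\mathbf H_nv$ on the last $n$ times. Hence
$$
|v|_2^2\le4n,\qquad|\mathbf H_nv|_2^2\le4b^2(T+1)\le8b^2n .
$$

It follows that $\mathcal M_n$ is covered by at most $d^T$ translates of the ellipsoid
$$
\{v:v^{\mathsf T}\Sigma_nv\le12n\},\qquad\Sigma_n=I+b^{-2}\mathbf H_n^{\mathsf T}\mathbf H_n .
$$
A Euclidean ball of radius $\sqrt{12n}$ in $\mathbb R^n$ has volume at most $(24\pi e)^{n/2}$. Therefore
$$
a^n\le d^{\,n+n_0}(24\pi e)^{n/2}(\det\Sigma_n)^{-1/2}.
$$

The Avram–Parter theorem [19] states that, for a bounded symbol $H$ and a continuous function $f$, the average of $f$ over the singular values of $\mathbf H_n$ converges to $\int_{\mathbb T}f(|H|)$. Thus $n^{-1}\log\det\Sigma_n\to\mathcal I(H,b)$. Letting $n\to\infty$ gives
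$$
\mathcal I(H,b)\le\kappa_+:=\log(24\pi e\,d^2/a^2).\qquad∎
$$

### F. Proof of Corollary 3.3

We have
$$
2\log\bigl(\operatorname{gm}(H)/b\bigr)\le\mathcal I(H,b)\le|h|_2^2/b^2 .
$$
Part (i) follows from Theorems 3.1 and 3.2.

For the remaining parts, define
$$
\mathcal J_n(b)=\int_{\mathbb T}\log\bigl(1+b^{-2}(2/|1-z|)^{2n}\bigr).
$$
The singularity is logarithmic, so $\mathcal J_n(b)\to0$ as $b\to\infty$ by dominated convergence. Under the hypothesis of (iii), $\mathcal I(H,b)\le\mathcal J_n(b)$. This proves (iii).

For (ii), factor the numerator and denominator. On the unit circle,
$$
|H(z)|=\operatorname{gm}(H)\prod_{i=1}^n\frac{|1-a_iz|}{|1-a_i'z|},\qquad|a_i|\le1,\ |a_i'|\le1 .
$$
Write $a_i'=\beta_i\chi_i$, with $0\le\beta_i\le1$ and $|\chi_i|=1$. Then $|1-a_i'z|\ge|1-\chi_iz|/2$. Hence
$$
|H(z)|\le2^n\operatorname{gm}(H)\max_i\bigl(2/|1-\chi_iz|\bigr)^n .
$$
By rotation invariance, for every $\lambda>0$,
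$$
\mathcal I\bigl(H,\lambda\operatorname{gm}(H)\bigr)\le n\,\mathcal J_n(2^{-n}\lambda).
$$
The right side is at most $\kappa_-$ once $\lambda$ exceeds a constant depending only on $n$ and $\kappa_-$. Theorem 3.1 then gives (ii). ∎
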